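# How far ahead must a Gaussian approximation to a nonparametric regression look?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare regression on a regular grid in $[0,1]^d$ with Gaussian white noise when one coordinate is time and the randomization may look only $\ell$ grid cells ahead. The mean function has Hölder smoothness $\alpha$ and vanishes outside the cube. For every fixed $\ell$ outside a discrete set we find the exact order of both deficiencies. They tend to zero if and only if $\alpha>\max\{d/2,\ d^2/(8q+4)\}$, where the integer $q=q(\ell)$ is determined by Hankel determinants of Bernoulli polynomials. We also find the thresholds at the exceptional value $\ell=1/2$, where the two experiments advance together one row at a time. There, for $d\ge2$, white noise can simulate the regression if and only if $\alpha>\max\{d/2,\ d^2/8\}$, and the regression can simulate white noise if and only if $\alpha>(d^2+4)/8$.

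*Keywords:* Nonparametric regression, asymptotic equivalence of experiments, sequential decisions, Bernoulli polynomials

## 1 Introduction

This paper asks whether a nonparametric regression can be converted into its continuous Gaussian approximation while the data are still arriving. The conversion has to work this way if it is to carry over stopping rules, alarms or running estimates.

The regression experiment $\mathcal R_n$ has $n=m^d$ observations

$$Y_i=g(x_i)+\sigma\xi_i,\qquad x_i=\Big(\frac{2i_1-1}{2m},\dots,\frac{2i_d-1}{2m}\Big),\quad i\in\{1,\dots,m\}^d,\tag{1}$$

with independent standard normal errors and known $\sigma$. The white noise experiment $\mathcal W_n$ observes

$$dY(t)=g(t)\,dt+\frac{\sigma}{\sqrt n}\,dW(t),\qquad t\in[0,1]^d,\tag{2}$$

where $W$ is a Brownian sheet. We regard the first coordinate as time, and call the design points with a common first coordinate a row.

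Brown and Low (1996) proved asymptotic equivalence for $d=1$ and smoothness $\alpha>1/2$ by spreading each observation over its own cell. To reach $d=2$, Carter (2006) spread it over the neighbouring cells with a triangular kernel. His process at time $t$ therefore uses observations up to one cell in the future. He pointed out that his method cannot exploit smoothness beyond two, because its kernels must be positive. Rohde (2004) and Reiß (2008, Theorem 2.8) used trigonometric interpolation, and Reiß obtained equivalence in every dimension for periodic Sobolev classes of smoothness above $d/2$. That interpolation needs the whole sample before it produces anything. Recent results for spherical and additive regression (Kroll, 2025; Jirak et al., 2026) also place no restriction on the order in which data are used.

We show that looking ahead is necessary, and we determine how much is needed. The lower bounds apply to all randomizations, linear or not. Comparison of sequential and filtered experiments has been studied by Greenshtein (1996) and Norberg (2002), but we know of no earlier bounds of this kind for (1) and (2). The closest analogue is in numerical analysis, where Iserles and Strang (1983) bounded the order of a stable difference scheme by the number of grid points it uses on each side.

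### 1.1 Deficiency with a look-ahead

A randomization is a function of the data and of an external random element $U$, which is independent of the data and has a fixed distribution. Let $\ell\ge0$.

- A randomization from $\mathcal R_n$ to $\mathcal W_n$ has *look-ahead* $\ell$ if, for every $t$, its output up to time $t$ is a function of $U$ and of the rows with time less than $t+\ell/m$.
- A randomization from $\mathcal W_n$ to $\mathcal R_n$ has look-ahead $\ell$ if the row it produces for time $t$ is a function of $U$ and of the process up to time $t+\ell/m$.

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Define $\delta_\ell(\mathcal R_n,\mathcal W_n)$ as the infimum, over randomizations with look-ahead $\ell$, of the supremum over $g$ of the distance between the law of the output and the law of (2). Define $\delta_\ell(\mathcal W_n,\mathcal R_n)$ in the same way. Both are nonincreasing in $\ell$, and removing the restriction gives Le Cam's deficiencies.

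A sequential procedure for one experiment can be run on the simulated data. It then acts with a delay of at most $\ell$ cells. For a loss with values in $[0,1]$, its risk changes by at most the total-variation error of the simulation.

A randomization with $\ell=0$ is non-anticipating. Carter's has $\ell=1$. The one of Brown and Low has $\ell=1/2$, which means that the first $i$ rows are exchanged for the process up to time $i/m$.

### 1.2 Main results

Let $s=\lceil\alpha\rceil-1$. The parameter set $\mathcal L_0(\alpha,M)$ consists of the functions on $\mathbb R^d$ that vanish outside $[0,1]^d$, whose derivatives of order at most $s$ are bounded by $M$, and whose derivatives of order $s$ are Hölder continuous with exponent $\alpha-s$ and constant $M$. The boundary condition removes edge effects, which are a separate matter from look-ahead.

Let $B_k$ be the $k$th Bernoulli polynomial. For $q\ge1$, let $\ell_q$ be the largest real zero of

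$$\ell\longmapsto\det\Big(\frac{B_{i+j+1}(\ell)}{i+j+1}\Big)_{0\le i,j<q}.$$

Section 4.1 shows that these numbers exist, are nondecreasing and tend to infinity. The first two are

$$\ell_1=\tfrac12,\qquad \ell_2=\tfrac12+\big(\tfrac14+\tfrac1{\sqrt{12}}\big)^{1/2}=1.2339\ldots$$

The rates are expressed through

$$r_n(p)=\min\Big\{1,\ n^{\frac{d^2-4\alpha\min(p,\alpha)}{2d(2\alpha+d)}}\Big\}.$$

For $p\ge\alpha$ this is $\min\{1,n^{1/2-\alpha/d}\}$. All statements are for large $n$, with $d\geq 1$, $\alpha,M,\sigma>0$ and $\ell$ fixed. Constants may depend on these quantities.

**Theorem 1** *Suppose that $\ell\ge0$ is none of $\ell_1,\ell_2,\dots$, and let $q$ be the number of indices $k$ with $\ell_k<\ell$. Over $\mathcal L_0(\alpha,M)$,*

$$\delta_\ell(\mathcal R_n,\mathcal W_n)\asymp\delta_\ell(\mathcal W_n,\mathcal R_n)\asymp r_n(2q+1).$$

*In particular, each deficiency tends to zero if and only if*

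$$\alpha>\max\Big\{\frac d2,\ \frac{d^2}{8q+4}\Big\}.$$

Three cases are shown below.

| $\ell$ | $q$ | Condition besides $\alpha>d/2$ | Dimensions where $\alpha>d/2$ suffices |
|---|---|---|---|
| 0 | 0 | $\alpha>d^2/4$ | $d\le2$ |
| 1 | 1 | $\alpha>d^2/12$ | $d\le6$ |
| 2 | 2 | $\alpha>d^2/20$ | $d\le10$ |

Thus the square is the last case in which a non-anticipating randomization covers the full range of smoothness. One cell of look-ahead, which Carter's kernel already uses, is enough up to dimension six and no further. No fixed look-ahead covers the full range in all dimensions.

The theorem also gives the critical look-ahead for any $\alpha>d/2$. Let $q\ge0$ be the least integer with $2q+1>d^2/(4\alpha)$. If $q=0$, no look-ahead is needed. Otherwise equivalence holds for $\ell>\ell_q$ and fails for $\ell<\ell_q$.

The row-by-row case $\ell=1/2$ is excluded from Theorem 1, and it behaves differently.

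**Theorem 2** *Over $\mathcal L_0(\alpha,M)$:*

*(a) $\delta_{1/2}(\mathcal W_n,\mathcal R_n)\asymp r_n(2)$.*

*(b) If $\alpha\le1$, then $\delta_{1/2}(\mathcal R_n,\mathcal W_n)\asymp r_n(\alpha)$. If $\alpha>1$, then*

$$r_n(2-1/\alpha)^2\ \lesssim\ \delta_{1/2}(\mathcal R_n,\mathcal W_n)\ \lesssim\ r_n(2-1/\alpha).$$

*Consequently, for $d\ge2$, the first deficiency tends to zero if and only if $\alpha>\max\{d/2,d^2/8\}$, and the second if and only if $\alpha>(d^2+4)/8$.*

For example, when $d=3$ and $3/2<\alpha\le13/8$, the two experiments are asymptotically equivalent, but only one of them can simulate the other row by row.

The lower bounds are proved in section 2 and the upper bounds in section 3. Both use facts that are established in section 4.

**Remark:** The lower bounds hold for any larger parameter set, including Hölder balls with no boundary condition. The randomizations in the upper bounds obey the look-ahead restriction in all $d$ coordinates at once.

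From now on we divide by $\sigma$ and measure distance in cells. The design points become the integer points of $\mathcal C=[\frac12,m+\frac12]^d$, and the experiments become

$$y_j=G(j)+\xi_j,\qquad dZ=G\,dx+dW.$$

The derivatives of $G$ of order $s$ have Hölder constant $O(m^{-\alpha})$. We fix a power of two $R\asymp m^{2\alpha/(2\alpha+d)}$, which is the usual bandwidth. Then

$$(R/m)^\alpha\asymp R^{-d/2},\qquad r_n(p)\asymp\min\{1,(m/R)^{d/2}R^{-p}\}\quad\text{for }p\le\alpha.\tag{3}$$

A quantity that is $O(R^{-k})$ for every $k$ is written $O(R^{-\infty})$.

## 2 Decisions with deadlines

We first record a bound that holds for every look-ahead. Compare $0$ with $G=un^{-1/2}\sum_j\psi(\cdot-j)$. Here the sum is over the design points, $\psi$ is smooth and supported in the cell centred at the origin, and $u$ is a small constant times $r_n(\alpha)$.

If $\psi(0)=0$ and $\|\psi\|_2=1$, the two parameters are at distance $0$ in the regression and $2\Phi(u/2)-1$ in white noise. If $\psi(0)=1$ and $\|\psi\|_2=1/2$, the distances are $2\Phi(u/2)-1$ and $2\Phi(u/4)-1$. Randomization cannot increase total variation, so

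$$\delta_\ell(\mathcal R_n,\mathcal W_n)\gtrsim r_n(\alpha),\qquad \delta_\ell(\mathcal W_n,\mathcal R_n)\gtrsim r_n(\alpha).\tag{4}$$

### 2.1 Strips and blocks

The other lower bounds reduce to many one-dimensional problems running in parallel.

Fix an integer $w>\alpha+1$, and consider $\sin^w(\pi x/R)$ on $[0,R]$, extended by zero. For $R>w$, the integral of its square equals the sum of its square over any translate of $\mathbb Z$. Products of translates of this function give a family $\chi_c(x_2,\dots,x_d)$ of order $(m/R)^{d-1}$ functions with disjoint supports. We normalize them to have norm one, both in $L_2$ and on the grid. For $d=1$ the family is the constant $1$.

Take $G=\sum_cf_c(x_1)\chi_c(x_2,\dots,x_d)$. Projection onto $\chi_c$ gives an independent one-dimensional regression or white noise with mean $f_c$. We call it a *strip*. The rest of the data is independent noise and can be included in $U$. These operations respect time, so a randomization of the original experiment gives one for the collection of strips, with the same look-ahead and no larger error.

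Suppose that each $f_c$ is a sum of disjointly supported bumps

$$c_0\,\upsilon\,(L/R)^{\alpha+1/2}L^{-1/2}\psi\big((x-u)/L\big),\qquad |\upsilon|\le1,\tag{5}$$

at a common scale $1\le L\le R$, with $\psi$ in a bounded subset of $C^{s+1}$. By (3), $|\partial^\beta G|\lesssim c_0(L/m)^\alpha L^{-|\beta|}$ for $|\beta|\le s+1$. If $c_0$ is small and the bumps lie inside the cube, then $G$ is a permitted parameter, and so is a sum of two such functions.

We divide each strip into *blocks* of $3R$ cells. There are $N\asymp(m/R)^d$ blocks in all.

### 2.2 Guessing signs

Define a linear functional on polynomials by

$$\Lambda_\ell(x^k)=\frac{B_{k+1}(\ell)}{k+1}.$$

It measures the difference between a sum and an integral that are both cut off near the origin. Indeed, expanding the Bernoulli polynomials gives

$$\Lambda_\ell(F)=\int_0^\ell F+\sum_{k\ge1}\frac{B_k(0)}{k!}F^{(k-1)}(\ell).$$

For a smooth compactly supported $F$, the Euler–Maclaurin formula says that

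$$\sum_{j\ge1}F(\ell-j)-\int_{-\infty}^0F\tag{6}$$

equals the same expression stopped at $k=k_0$, up to an error $O(\int|F^{(k_0)}|)$.

In the setting of Theorem 1, section 4.1 provides a polynomial $P$ of degree $q$ with $\Lambda_\ell(P^2)<0$. Put $P_R=R^{-q}P$ and $p=2q+1$. For Theorem 2(a), put $P_R=1+x/R$ and $p=2$, and note that $\Lambda_{1/2}(P_R^2)=-1/(12R)$. In both cases $\Lambda_\ell(P_R^2)\le-cR^{1-p}$, and $P_R(Rx)$ converges to a nonzero polynomial.

Let $\chi\in C_c^\infty(-1,1)$ equal one near zero, and set

$$a(x)=c_0R^{-1/2}P_R(x)\chi(x/R).$$

Applying (6) to $a^2$ gives

$$\int_{-\infty}^0a^2-\sum_{j\ge1}a(\ell-j)^2\ge cR^{-p}.\tag{7}$$

The sum of $a^2$ over the whole lattice differs from its integral by $O(R^{-\infty})$. Hence also

$$\sum_{j\ge0}a(\ell+j)^2-\int_0^\infty a^2\ge cR^{-p}.\tag{8}$$

Each of the four quantities on the left of (7) and (8) is of order one.

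Put a bump with an independent fair random sign in each block, and require each sign to be guessed by a deadline.

- To bound $\delta_\ell(\mathcal R_n,\mathcal W_n)$, use $\pm a(\cdot-u)$ with $u\in\mathbb Z-\ell$.
- To bound $\delta_\ell(\mathcal W_n,\mathcal R_n)$, use $\pm a(u+\ell-\cdot)$ with $u\in\mathbb Z$.

In both cases the deadline is $u$. Let $I'$ be the squared norm of the part of the bump that the target experiment has seen by the deadline. Let $I$ be the corresponding quantity for the source experiment, including its look-ahead. By (7) and (8), $I'-I\ge cR^{-p}$.

In the target experiment, the likelihood-ratio guesses make independent errors with probability $\varepsilon'=\Phi(-\sqrt{I'})$. Now apply the same rule to the simulated data. We claim that the number of errors is stochastically at least $\mathrm{Bin}(N,\varepsilon)$, where $\varepsilon=\Phi(-\sqrt I)$.

To see this, order the blocks by deadline. Call the source data in a block *early* if the look-ahead makes them available at that block's deadline. The guess for block $b$ is a function of $U$, of the early data of all blocks, and of the remaining data of the blocks before $b$.

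Condition on these and on the signs of the blocks before $b$. The probability of an error in block $b$ is then at least $\varepsilon_b$, the posterior error probability of the Bayes rule based on its early data. So, given all the early data, the number of errors dominates a sum of independent Bernoulli$(\varepsilon_b)$ variables. The $\varepsilon_b$ are independent with mean $\varepsilon$, which proves the claim.

With $k=\lfloor N\varepsilon'\rfloor$, the deficiency is therefore at least

$$\Pr\{\mathrm{Bin}(N,\varepsilon)>k\}-\Pr\{\mathrm{Bin}(N,\varepsilon')>k\}=\int_{\varepsilon'}^{\varepsilon}N\Pr\{\mathrm{Bin}(N-1,v)=k\}\,dv.$$

By Stirling's formula the integrand is at least $c\sqrt N$ for $\varepsilon'\le v\le\varepsilon'+N^{-1/2}$. The deficiency is thus at least $c\min\{1,\sqrt NR^{-p}\}$. Together with (3) and (4), this gives the lower bounds in Theorem 1 and Theorem 2(a).

Counting errors over many small testing problems is the method of Brown and Zhang (1998) and of Ray and Schmidt-Hieber (2018). Here the deadlines create the gap between the experiments.

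### 2.3 Half a cell

Let $\ell=1/2$ and $\alpha>1$. The preceding argument is too weak for Theorem 2(b), and we use two scales instead. Wide bumps force the simulated noise to follow the partial sums of the regression errors closely. Narrow bumps force it to depart from them.

Choose a power of two $L\asymp R^{1-1/\alpha}$ and put $J=R/L$. Both $L$ and $J$ tend to infinity, and

$$r_n(2-1/\alpha)\asymp\min\{1,\sqrt N/(LR)\}.$$

Suppose that, along a subsequence, there are randomizations with error $o(r_n(2-1/\alpha)^2)$. Apply each one separately to $k$ independent copies of the strips. This multiplies $N$ by $k$ and the error by at most $k$. For a suitable $k=k_n$, and with $N$ now the total number of blocks, we obtain randomizations such that

$$\text{the total-variation error tends to }0\quad\text{and}\quad\sqrt N/(LR)\to\infty.\tag{9}$$

We show that (9) is impossible.

**The prior.** In each block, let $a$ be a bump of scale $R$ that equals $c_0R^{-1/2}$ on the middle $R$ cells. Divide those cells into $J$ intervals of $L$ cells each. In the $i$th interval put a translate $\gamma_i$ of $L^{-1/2}\psi(\cdot/L)$, where $\psi\in C_c^\infty(0,1)$ is fixed and nonzero. On block $b$ take

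$$f=\omega_b\,a+\eta\sum_{i=1}^J\upsilon_{b,i}\gamma_i,\qquad\eta=c_0J^{-\alpha-1/2}.$$

By (5), this is permitted for coefficients in $[-1,1]$. Note that $\eta\sqrt J\asymp1/R$.

Let the coefficients be independent with density proportional to $(1-u^2)^4$. Let $\kappa(u)=8u/(1-u^2)$ be minus the logarithmic derivative of this density. A coefficient $\vartheta$ satisfies

$$E\kappa(\vartheta)=0,\qquad E\vartheta\kappa(\vartheta)=1,\qquad E\kappa(\vartheta)^4<\infty.$$

Suppose that $\vartheta$ multiplies the function $\phi$. For a set $\mathcal J$ of design points, put

$$X=\sum_{j\in\mathcal J}\phi(j)\xi_j,\qquad\tilde X=X-\kappa(\vartheta).$$

Then $\tilde X$ is the derivative in $\vartheta$ of the log joint density of $\vartheta$ and $(y_j)_{j\in\mathcal J}$, given the other coefficients. Integrating over $\vartheta$, as in the proof of the van Trees inequality (Gill and Levit, 1995), gives

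$$E\big[\tilde X\mid(y_j)_{j\in\mathcal J},\ \text{the other coefficients}\big]=0.\tag{10}$$

Let $Z^*$ be the simulated process. Let $\mathbb Q$ be the law of the coefficients and $Z^*$ when $Z^*$ is replaced by a genuine observation of the white noise experiment. By (9), an $O_P$ bound for a function of the coefficients and $Z^*$ is valid whenever it is valid under $\mathbb Q$.

For a linear functional $F$ of $Z^*$, let $\mu$ be its conditional mean under $\mathbb Q$ given the coefficients, and put $X^*=F-\mu$. We use the identity

$$XX^*=F\tilde X+F\kappa(\vartheta)-\mu X.\tag{11}$$

Let $I_j$ be the $j$th cell of a strip, and put $\xi_j^*=\int_{I_j}(dZ^*-f\,dx)$.

**The wide bumps.** For a design point $t$ in block $b$, take $\vartheta=\omega_b$ and

$$X_{b,t}=\sum_{j\le t}a(j)\xi_j,\qquad F_{b,t}=\sum_{j\le t}a(j)\int_{I_j}dZ^*,$$

where the sums stay within the block. The look-ahead restriction says that $F_{b,t}$ is a function of $U$ and of the data up to time $t$. Put

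$$D_{b,t}=X_{b,t}-X^*_{b,t}=\sum_{j\le t}a(j)(\xi_j-\xi_j^*).$$

Dropping subscripts, (11) gives

$$D^2=\big[X^{*2}-2F\kappa(\omega_b)\big]+\big[X^2+2\mu X\big]-2F\tilde X.$$

Let $V=\sum_{j\le t}a(j)^2$. The first bracket depends only on the coefficients and $Z^*$. Its mean under $\mathbb Q$ is

$$V-2\sum_{j\le t}a(j)\int_{I_j}a=-V+O(R^{-2}).$$

The second bracket depends only on the coefficients and the $\xi_j$, and has mean $V$. Under $\mathbb Q$ for the first bracket, and under the actual law for the second, the variances are bounded and different blocks are independent. Their total contribution to $R^{-1}\sum_{b,t}D_{b,t}^2$ is therefore $O(NR^{-2})+O_P(\sqrt N)$.

For the last term, note that $\sum_{b,t}F_{b,t}^4=O_P(NR)$. Fix a large constant $C$. Let $F'_{b,t}=F_{b,t}$ if the sum of $F_{b',t'}^4$ over all blocks and all times $t'\le t$ is at most $CNR$, and let $F'_{b,t}=0$ otherwise. Then:

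- $F'_{b,t}$ is still a function of $U$ and the data up to time $t$;
- $\sum_{b,t} F'^4_{b,t}\le CNR$ always;
- all the $F'_{b,t}$ equal the $F_{b,t}$ with probability close to one.

If $b\ne b'$ and $t\le t'$, then $F'_{b,t}\tilde X_{b,t}$ and $F'_{b',t'}\tilde X_{b',t'}$ are orthogonal. To check this, condition on $U$, on everything in the blocks other than $b'$, on the $\upsilon_{b',i}$, and on the data of block $b'$ up to time $t'$. This fixes every factor except $\tilde X_{b',t'}$, which has conditional mean zero by (10). Hence

$$E\Big(\frac1R\sum_{b,t}F'_{b,t}\tilde X_{b,t}\Big)^2\le\frac3R\sum_{b,t}E\,F'^2_{b,t}\tilde X_{b,t}^2\le\frac3{2R}\sum_{b,t}E\big(F'^4_{b,t}+\tilde X_{b,t}^4\big)=O(N).$$

Combining the three terms and using (9),

$$\sum_{b,t}D_{b,t}^2=O(N/R)+O_P(R\sqrt N)=o_P(N/L).\tag{12}$$

**The narrow bumps.** Let $\gamma_i^\perp$ be $\gamma_i$ minus its cell averages. Its $L_2$ norm $\nu$ does not depend on $i$, and $\nu\asymp1/L$. Take $\vartheta=\upsilon_{b,i}$ and

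$$X_{b,i}=\eta\sum_j\gamma_i(j)\xi_j,\qquad F_{b,i}=\nu^{-1}\int\gamma_i^\perp\,dZ^*.$$

Since $a$ is constant on the support of $\gamma_i^\perp$, we have $\mu_{b,i}=\eta\nu\upsilon_{b,i}$.

We sum (11) over $b$ and $i$. Given $U$, all the data and all the $\omega_b$, the $F_{b,i}$ are fixed. The $\tilde X_{b,i}$ are then independent, because the $\gamma_i$ have disjoint supports, and they are centred by (10). The conditional variance of $\sum F\tilde X$ is at most

$$\Big(\sum F^4\Big)^{1/2}\Big(\sum E[\tilde X^4\mid\cdot\,]\Big)^{1/2}=O_P(NJ).$$

Under $\mathbb Q$, the terms $F\kappa(\upsilon_{b,i})$ are independent, with mean $\eta\nu$ and bounded variance. Finally, $\sum\mu X=O_P(\sqrt{NJ})$. Dividing by $\eta$,

$$\sum_{b,i}X^*_{b,i}\sum_j\gamma_i(j)\xi_j=NJ\nu+O_P(\sqrt{NJ}/\eta)=NJ\nu\,(1+o_P(1)).$$

The last step holds because $L/(\eta\sqrt{NJ})\asymp LR/\sqrt N\to0$.

Under $\mathbb Q$, the $X^*_{b,i}$ are independent standard normals, independent of all the $\xi_j^*$. So the same sum with $\xi_j^*$ in place of $\xi_j$ is $O_P(\sqrt{NJ})=o_P(NJ\nu)$. Therefore

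$$\sum_{b,i}X^*_{b,i}\sum_j\gamma_i(j)(\xi_j-\xi_j^*)=NJ\nu\,(1+o_P(1)).\tag{13}$$

On the support of $\gamma_i$ we have $\xi_j-\xi_j^*=c_0^{-1}R^{1/2}(D_{b,j}-D_{b,j-1})$. Also $\sum_j(\gamma_i(j+1)-\gamma_i(j))^2\lesssim L^{-2}$. Summation by parts and (12) give

$$\sum_{b,i}\Big(\sum_j\gamma_i(j)(\xi_j-\xi_j^*)\Big)^2\lesssim\frac R{L^2}\sum_{b,t}D_{b,t}^2=o_P(NJ/L^2).$$

Since $\sum X_{b,i}^{*2}=O_P(NJ)$, the Cauchy–Schwarz inequality makes the left side of (13) $o_P(NJ/L)$. This contradicts (13), and the lower bound in Theorem 2(b) is established for $\alpha>1$. For $\alpha\le1$ it is (4).

## 3 Simulation in real time

### 3.1 The construction

Because $G$ vanishes outside $\mathcal C$, we can extend the data to $\mathbb Z^d$ by independent noise taken from $U$. Write $Sf=(f(j))_{j\in\mathbb Z^d}$.

We start with a linear interpolation operator $A$ from sequences to functions. It is required to be bounded in the supremum norm, to be a contraction from $\ell_2$ to $L_2$, and to have look-ahead $\ell$. Say that $A$ has *error* $e(\lambda)$ if, for some fixed $k_0$ and all $\lambda\ge1$,

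$$\|(I-AS)f\|_\infty\lesssim e(\lambda)\quad\text{whenever }\|\partial^\beta f\|_\infty\le\lambda^{-|\beta|}\text{ for all }|\beta|\le k_0.\tag{14}$$

Section 4 supplies two such operators.

- In the setting of Theorem 1, there is an $A$ with an exponentially decaying kernel that reproduces polynomials of degree less than $p=2q+1$. By Taylor's theorem it has $e(\lambda)=\lambda^{-p}$.
- For $\ell=1/2$ and $\alpha>1$, put $p=2-1/\alpha$ and $L=R^{1-1/\alpha}$, and fix an integer $r>\alpha-1$. There is an $A$ with

$$e(\lambda)=\lambda^{-1}\big(L^{-1}+\min\{1,(L/\lambda)^r\}\big).\tag{15}$$

When $\alpha>p$, both satisfy

$$e(R)\lesssim R^{-p},\qquad 1+\sum_{\lambda=2,4,\dots,R}\lambda^\alpha e(\lambda)\lesssim R^{\alpha-p}.\tag{16}$$

For (15), this follows from $(L/R)^r\le1/L$ and $L^{\alpha-1}=R^{\alpha-1}/L=R^{\alpha-p}$.

To exploit smoothness beyond $p$, we estimate the interpolation error from past observations and add it back. Separate treatment of the low frequencies, at a cost measured in Hilbert–Schmidt norm, follows Brown et al. (2002) and Reiß (2008).

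Let $K$ be a smooth function on $\mathbb R^d$, supported in $[0,1]^d$, with integral one and with vanishing moments of orders $1,\dots,s$. Put $K_\lambda=\lambda^{-d}K(\cdot/\lambda)$ and

$$Hy=\sum_jy_jK_R(\cdot-j),\qquad\Gamma=(I-AS)H.$$

The smoother $H$ uses only the past, so $\Gamma$ has look-ahead $\ell$. If $\alpha\le p$ we take $\Gamma=0$ instead.

Restrict the outputs of $A$ and $\Gamma$ to $\mathcal C$, and define

$$dZ^*=(A+\Gamma)y\,dx+dW'.$$

Here $dW'$ is a centred Gaussian noise, generated from $U$, with covariance operator $I-AA^*$. This operator lies between $0$ and $I$. So $W'$ exists, its increments have variance at most those of a Brownian sheet, and it has a continuous version.

The process $W'$ plays the part of the Brownian bridges in Carter's construction. It needs $A$ to be a contraction, but it does not need the kernel to be positive.

### 3.2 A total-variation bound

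The noise $dZ^*$ is Gaussian, with mean $(A+\Gamma)SG$ and covariance

$$\Sigma=I+A\Gamma^*+\Gamma A^*+\Gamma\Gamma^*.$$

For a positive definite matrix $\Sigma$,

$$\|N(0,\Sigma)-N(0,I)\|\le\tfrac32\|\Sigma-I\|_{HS}$$

(Devroye et al., 2018, Theorem 1.1). Passing to the limit over finite-dimensional projections gives the same bound here. The distance between two white noises is at most the $L_2$ distance between their drifts. Since $\mathcal C$ has volume $n$ and the total variation is at most one, the error of the randomization is bounded by a constant times

$$\sqrt n\,\|G-(A+\Gamma)SG\|_\infty+\|\Gamma\|_{HS}.\tag{17}$$

If $\alpha\le p$, then $AS$ reproduces the Taylor polynomials of $G$, and (17) is $O(\sqrt n\,m^{-\alpha})$.

Now let $\alpha>p$. We have $G-(A+\Gamma)SG=(I-AS)(G-HSG)$, and

$$G-HSG=(G-K_1*G)+\sum_{\lambda=2,4,\dots,R}(K_{\lambda/2}-K_\lambda)*G+(K_R*G-HSG).$$

Expand $G$ around the point of evaluation. The first term is $O(m^{-\alpha})$. The $\lambda$th summand has derivatives of size $O((\lambda/m)^\alpha\lambda^{-|\beta|})$, because its kernel annihilates polynomials of degree $s$.

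The last term satisfies the same bound with $\lambda=R$. The Taylor remainder contributes that amount. For the Taylor polynomial, the sum and the integral agree up to $O(R^{-\infty})$ by Poisson summation, and this is negligible because $R$ is of the order of a positive power of $m$.

By (14), (16) and (3), the first term of (17) is therefore at most a constant times

$$\sqrt n\,m^{-\alpha}R^{\alpha-p}\asymp(m/R)^{d/2}R^{-p}.$$

For the second term,

$$\|\Gamma\|_{HS}^2=\int_{\mathcal C}\sum_j\big|[(I-AS)K_R(\cdot-j)](x)\big|^2dx.$$

Split the indices $j$ into the $R^d$ residue classes modulo $R$. Within a class, the functions $K_R(\cdot-j)$ have non-overlapping supports. Apply (14) to their sums with arbitrary signs. This shows that, at each $x$, the absolute values in one class add up to $O(R^{-d}e(R))$. Hence

$$\|\Gamma\|_{HS}^2\lesssim nR^{-d}e(R)^2\lesssim(m/R)^dR^{-2p}.$$

In all cases, then, $\delta_\ell(\mathcal R_n,\mathcal W_n)\lesssim r_n(p)$. This is the upper bound in this direction for Theorem 1, and for Theorem 2(b) when $\alpha>1$. For $\alpha\le1$ we have $\delta_{1/2}\le\delta_0\lesssim r_n(1)=r_n(\alpha)$.

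### 3.3 The other direction

Extend the white noise to $\mathbb R^d$. Section 4.2 gives a contraction $B$ from $L_2$ to $\ell_2$ with look-ahead $\ell$ and an exponentially decaying kernel. It satisfies $BP=SP$ for polynomials $P$ of degree less than $p=2q+1$. For $\ell=1/2$, cell averaging has these properties with $p=2$.

Put $\Gamma f=(S-B)(K_R*f)$ if $\alpha>p$, and $\Gamma=0$ otherwise. Apply $B+\Gamma$ to $dZ$ and keep the values at the design points. Then add independent Gaussian noise with covariance $I-BB^*$.

The bound (17) holds as before. For $\alpha\le p$, Taylor's theorem gives $O(\sqrt n\,m^{-\alpha})$. For $\alpha>p$, the error in the mean is $(S-B)(G-K_R*G)$, which is bounded by the same dyadic decomposition without its last term. The Hilbert–Schmidt calculation is also the same, with an integral over $[0,R]^d$ replacing the sum over residue classes.

Thus $\delta_\ell(\mathcal W_n,\mathcal R_n)\lesssim r_n(p)$. Subject to section 4, this completes the proofs of Theorems 1 and 2.

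## 4 The kernels

### 4.1 The critical look-aheads

The numbers $\Lambda_\ell(x^k)$ are the moments that Alpert (1999) used to construct endpoint corrections to the trapezoidal rule with positive weights. We need only a few elementary facts about them.

Their exponential generating function is

$$\Lambda_\ell(e^{ux})=\frac{e^{\ell u}}{e^u-1}-\frac1u,\qquad|u|<2\pi.\tag{18}$$

Comparing coefficients gives, for every polynomial $F$,

$$\Lambda_\ell(F(\cdot+1))+\int_0^1F=\Lambda_\ell(F)+F(\ell),\tag{19}$$

$$\Lambda_{\ell+h}(F)=\Lambda_\ell(F(\cdot+h))+\int_0^hF.\tag{20}$$

Consider the quadratic form $P\mapsto\Lambda_\ell(P^2)$ on polynomials of degree less than $q$.

- It is not positive semidefinite for $\ell<1/2$, because $\Lambda_\ell(1)=\ell-1/2$.
- It is positive definite for large $\ell$, because $\ell^{-k-1}\Lambda_\ell(x^k)\to\int_0^1x^k\,dx$.
- If it is positive semidefinite at one value of $\ell$, then by (20) it is positive definite at every larger value.

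There is therefore one value of $\ell$ above which the form is positive definite and below which it takes negative values. At that value it is singular, so the value is $\ell_q$. In particular $\ell_q\le\ell_{q+1}$.

With $q$ as in Theorem 1, the form is positive definite in degrees below $q$ and negative at some polynomial of degree $q$. This is the polynomial used in section 2.2.

Suppose that the $\ell_q$ were bounded. Then, for some $\ell$, the form would be positive definite in every degree. By Hamburger's theorem, the $\Lambda_\ell(x^k)$ would be the moments of a finite positive measure. By (18) these moments are $O(k!\,\rho^{-k})$ for every $\rho<2\pi$, so (18) would give the Fourier transform of that measure on $u\in(-2\pi i,2\pi i)$. But (18) is unbounded there. Hence $\ell_q\to\infty$.

For the numerical values, the determinant of order two is

$$\tfrac1{12}\Big((\ell-\tfrac12)^4-\tfrac12(\ell-\tfrac12)^2-\tfrac1{48}\Big),$$

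which gives $\ell_2$. At $\ell=2$ the first five moments are $\frac32,\frac{13}{12},1,\frac{119}{120},1$, and the determinant of order three is $-1/9600$. So $\ell_2<2<\ell_3$, as used in the table.

### 4.2 A kernel of order $2q+1$

Suppose that $\Lambda_\ell(P^2)$ is positive definite in degrees below $q$, which is no condition when $q=0$. We construct a function $\varphi$ on $\mathbb R$ that vanishes on $(-\infty,-\ell)$, is bounded by an exponentially decaying function, and satisfies

$$\Big\|\sum_jy_j\varphi(\cdot-j)\Big\|_2\le\|y\|_2,\qquad\sum_jP(j)\varphi(x-j)=P(x)\quad\text{for }\deg P\le2q.\tag{21}$$

The idea is to use the quadratic form as the stored energy of a dissipative linear system, in the sense of Willems (1972).

Let $\mathcal V$ be the space of polynomials of degree at most $2q$. We first modify the form so that it is positive definite on all of $\mathcal V$ while keeping (19). For $q\le k\le2q$ put

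$$T_k(P)=\sum_{i=0}^{2k}(-1)^{i+k}P^{(i)}(0)P^{(2k-i)}(0).$$

The derivative of $T_k(P(\cdot+x))$ in $x$ telescopes to $2(-1)^kP(x)P^{(2k+1)}(x)$, which is zero on $\mathcal V$. So $T_k$ is invariant under translation.

On polynomials of degree at most $k$, we have $T_k(P)=P^{(k)}(0)^2$. Adding $c_kT_k$ therefore leaves the form unchanged in degrees below $k$. If the form was positive definite there, a large $c_k$ makes it positive definite up to degree $k$. Choosing $c_q,\dots,c_{2q}$ in turn gives a positive definite form

$$\mathcal E(P)=\Lambda_\ell(P^2)+\sum_{k=q}^{2q}c_kT_k(P)$$

on $\mathcal V$. By (19),

$$\mathcal E(P(\cdot+1))+\int_0^1P^2=\mathcal E(P)+P(\ell)^2.\tag{22}$$

Give $\mathcal V\times\mathbb R$ the squared norm $\mathcal E(v)+y^2$. We define a linear recursion with state $v_j\in\mathcal V$ and input $y_j$.

1. Let $(P_j,P_j(\ell))$ be the orthogonal projection of $(v_j,y_j)$ onto the subspace $\{(P,P(\ell)):P\in\mathcal V\}$.
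2. On $[j-\ell,\,j-\ell+1)$, output the function $P_j(x-j+\ell)$.
3. Set $v_{j+1}=P_j(\cdot+1)$.

A projection does not increase the norm, so (22) gives

$$\mathcal E(v_{j+1})+\int_0^1P_j^2\le\mathcal E(v_j)+y_j^2.\tag{23}$$

If $y_j=0$ and $v_j\ne0$, then $\mathcal E(v_{j+1})<\mathcal E(v_j)$. This follows from (23) when $P_j\ne0$, and is immediate when $P_j=0$. Since $\mathcal V$ is finite-dimensional, the state decays geometrically when there is no input.

Let $\varphi$ be the output produced by a unit input at $j=0$, starting from the zero state. It has the stated support and decay. Summing (23) proves the inequality in (21) for finitely supported inputs, and hence for all of $\ell_2$.

If $y_j=P(j)$ with $P\in\mathcal V$, then $v_j=P_j=P(\cdot+j-\ell)$ solves the recursion, and its output is $P$. By the geometric decay, there is only one solution of polynomial growth, and its output is $\sum_jy_j\varphi(\cdot-j)$. This proves the identity in (21).

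The operator $A$ of section 3.1 is the $d$-fold tensor product of $y\mapsto\sum_jy_j\varphi(\cdot-j)$.

For section 3.3, take the tensor product of

$$(Bf)_j=\int\varphi(j-x)f(x)\,dx.$$

This has look-ahead $\ell$. Up to reflection it is the adjoint of the operator in (21), so it is a contraction. Finally, (21) gives $\sum_j(x-j)^k\varphi(x-j)=0$ for $1\le k\le2q$, and the sum is $1$ for $k=0$. Integrating over $[0,1]$ shows that $\varphi$ has integral one and vanishing moments of orders $1,\dots,2q$. Thus $BP=SP$ on $\mathcal V$.

### 4.3 A kernel for half a cell

It remains to obtain (15). We put a slope in each cell, and pay for it by damping the cell means slightly.

Let $z$ be the delay operator $(zy)_j=y_{j-1}$, and put

$$\nabla=1-z,\qquad h=\frac{1-z}{1-(1-1/L)z},\qquad\tau=\frac{4^r}{L^2}.$$

For large $n$ we have $\tau\le1/2$. For $x\in[j-\frac12,j+\frac12)$ define

$$(Ay)(x)=\big((1-\tau h)y\big)_j+(x-j)\big(\nabla(1-h^r)y\big)_j.$$

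This uses only $y_j,y_{j-1},\dots$, so it has look-ahead $1/2$.

On the unit circle,

$$|h|\le2,\qquad2\operatorname{Re}h=(2-1/L)|h|^2\ge|h|^2,\qquad\nabla(1-h)=zh/L.$$

It follows that

$$|1-\tau h|^2+\tfrac1{12}|\nabla(1-h^r)|^2\le1-\tfrac\tau2|h|^2+\tfrac{4^r}{12L^2}|h|^2\le1.$$

By Parseval's identity, $A$ is a contraction.

In the supremum norm, $\|hy\|_\infty\le2\|y\|_\infty$ and $\|hy\|_\infty\le L\|\nabla y\|_\infty$. In particular $A$ is bounded uniformly in $L$. On the $j$th cell,

$$f(x)-(ASf)(x)=\big[f(x)-f(j)-(x-j)(\nabla Sf)_j\big]+\tau(hSf)_j+(x-j)(h^r\nabla Sf)_j.$$

For $f$ as in (14), with $k_0=r+1$, the three terms are bounded by constants times

$$\lambda^{-2},\qquad(L\lambda)^{-1},\qquad\lambda^{-1}\min\{1,(L/\lambda)^r\}.$$

The first is at most the sum of the other two. This proves (15) in one dimension.

The tensor product is again a contraction with look-ahead $1/2$. Its error is bounded by replacing the identity with $AS$ one coordinate at a time, so (15) holds in every dimension.

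### 4.4 Remaining cases

We have not determined the deficiencies at the exceptional look-aheads $\ell_q$ with $q\ge2$. By monotonicity, they lie between the rates that Theorem 1 gives on either side. In Theorem 2(b) the threshold is exact, including the boundary case, but for $\alpha>1$ the two bounds on the rate differ by a square. Finally, the upper bounds use the assumption that $g$ vanishes outside the cube, and we make no claim about them without it.
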